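\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Po}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pn}{\widehat{P_n}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hs}{\hat\sigma}

\title{Gaussian tail estimates for empirical processes of semi-log-concave vectors under a logarithmic Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the empirical process formed by the coordinates of a dependent random vector. Its law is assumed to satisfy a logarithmic Sobolev inequality and to be semi-log-concave, meaning that the Hessian of its potential is bounded below. Convex constraints and singular covariances are allowed. Our main theorem bounds a weighted sum of the squared total variation distances between one-dimensional marginals by the relative entropy of the joint laws. Hoeffding's inequality for bounded measurable functions follows, and the same coupling gives the Vapnik--Chervonenkis inequality. Both have Gaussian tails and no logarithmic loss. The sample size $n$ is replaced by $n^2/\Delta$, where $\Delta$ is determined by the logarithmic Sobolev constants and the variances. The other constants depend only on the normalized Hessian bound. For Gaussian vectors, $\Delta$ can be taken to be the sum of the absolute correlations.
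\end{abstract}

\section{Introduction}

For independent observations $X_1,\dots,X_n$, Hoeffding's inequality gives a Gaussian tail to the empirical mean $\Pn(f)$ of every bounded measurable function. The Vapnik--Chervonenkis inequality makes this uniform. If $F$ is a family of indicators of VC dimension $v\ge1$, then
\begin{equation}\label{iid}
\Po\Big(\sup_{f\in F}|\Pn(f)-\E\Pn(f)|>C\sqrt{\frac{v+L}{n}}\Big)\le e^{-L},\qquad L\ge1;
\end{equation}
see \cite{tal94}. Neither result asks for any continuity of $f$. For dependent observations, functional inequalities give comparable estimates for Lipschitz functions, but approximating an indicator by such functions loses a power of $n$.

For a Gaussian vector with correlations $r_{ij}$, put $\Delta_n=\sum_{i,j}|r_{ij}|$. Hou \cite{hou} bounded the expected uniform error of the empirical distribution function by $16(\Delta_n/n^2)^{1/3}$. Huo and Shimizu \cite{hs}, whose paper is our starting point, improved this to $\sqrt{\Delta_n}/n$ times a logarithm to the power $3/2$. Their tail estimate is polynomial, and they point to the lack of a Bernstein-type inequality for discontinuous functions as the main difficulty. For a single function of Gaussian observations, such an inequality follows from the H\"older inequality of Chen, Dafnis and Paouris \cite{cdp}; see \cite{hz} for a recent use. All of these arguments rely on the Gaussian form of the law.

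Outside the Gaussian case, Bobkov and G\"otze \cite{bg} obtained the rate $(\log n/n)^{1/3}$ for the empirical distribution function, assuming a logarithmic Sobolev inequality and a bounded average marginal density. In a related direction, Arnese and Lacker \cite{al} study when typical low-dimensional marginals of a log-concave measure are close to products.

We show that a lower bound on the curvature, added to the logarithmic Sobolev inequality, restores both classical inequalities. To state the simplest case, let $X$ have law $\mu=e^{-V}dx$ and unit variances. Suppose that $\mu$ has logarithmic Sobolev constant $\lambda$ and that $\nabla^2V\ge-(K/\lambda)I$ in the sense of convex functions, where $V$ may take the value $+\infty$. Theorem \ref{main} states that the marginals of any probability measure $\nu$ satisfy
\begin{equation}\label{intro}
\sum_{i=1}^n\|\nu_i-\mu_i\|_{TV}^2\le C_K\,\lambda\,D(\nu\|\mu).
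\end{equation}
Pinsker's inequality bounds each term separately, whereas \eqref{intro} bounds their sum. It gives Hoeffding's inequality with $n/\lambda$ in place of $n$ (Corollary \ref{hoeff}). Theorem \ref{vc} gives \eqref{iid} with the same replacement and a constant depending only on $K$. For Gaussian vectors, its weighted form has $n^2/\Delta_n$ in place of $n$ and a universal constant. This removes the logarithm in \cite{hs}, makes the tail Gaussian, and covers every VC family. The curvature assumption cannot be dropped (Remark \ref{sharp}).

The proof uses Marton's coupling approach to concentration \cite{marton}. If $\mu$ and $\nu$ are coupled one coordinate at a time, the relative entropy controls the derivatives of the one-dimensional transport maps. This is the mechanism of \cite{tal96,ce,kl}. To pass from these derivatives to total variation we need conditional variances that are not too small, and revealing coordinates can destroy them. Our new step is a rule for choosing what to reveal. It reveals coordinates at rates given by the Perron vector of an influence matrix, and it seldom reveals a value lying in a tail. In place of such a value it uses a cut into parts of equal mass, as in the Hadwiger--Ohmann proof of the Brunn--Minkowski inequality \cite{ho}. We also use one step of Eldan's Gaussian localization \cite{eldan} and, for VC families, a Poisson form of the coupling idea of Haghtalab, Roughgarden and Shetty \cite{hrs}.

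\section{Notations}

Let $X=(X_1,\dots,X_n)$ have law $\mu$, marginals $\mu_i$ and variances $\sigma_i^2\in(0,\infty)$. We write $\mu(f)=\int f\,d\mu$ and $\|\nu-\mu\|_{TV}=\sup_{|f|\le1}|\nu(f)-\mu(f)|$. Relative entropy is denoted by $D$, and the quadratic Wasserstein distance by $W_2$. We identify a density with its measure. Fix weights $\lambda_1,\dots,\lambda_n>0$, put $|x|_\lambda^2=\sum_ix_i^2/\lambda_i$, and let $W_\lambda$ be the quadratic Wasserstein distance for this norm.

\begin{definition}[Empirical Process]
Let $\Omega=\{1,\dots,n\}\times\R$. For a bounded Borel function $f$ on $\Omega$, write $f_i=f(i,\cdot)$ and
$$\Pn(f)=\frac1n\sum_{i=1}^nf_i(X_i),\qquad Z(f)=n\big(\Pn(f)-\E\Pn(f)\big).$$
\end{definition}

\begin{definition}[Functional Inequalities]
The Poincar\'e inequality (P) and the logarithmic Sobolev inequality (LS) require, for all bounded smooth $g$,
$$\text{(P)}\quad\Var_\mu g\le\sum_i\lambda_i\,\mu\big((\partial_ig)^2\big),\qquad\quad
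\text{(LS)}\quad\operatorname{Ent}_\mu g^2\le2\sum_i\lambda_i\,\mu\big((\partial_ig)^2\big).$$
Recall that (LS) implies (P).
\end{definition}

\begin{definition}[Semi-log-concavity]
For $K\ge0$, we call $\mu$ $K$-semi-log-concave if $e^{-K|x|_\lambda^2/2}\mu(dx)$ is a log-concave measure, possibly carried by an affine subspace.
\end{definition}

\begin{definition}[Dependence Measure]
We put $d_i=\lambda_i/\sigma_i^2$ and $\Delta=\sum_id_i$.
\end{definition}

\begin{definition}[Covering Dimension]\label{cov}
A family $F$ of Borel functions $\Omega\to[0,1]$ has covering dimension at most $v\ge1$ if, for every probability measure $m$ on $\Omega$ and every $\varepsilon\in(0,1]$, it contains an $\varepsilon$-net in $L^1(m)$ with at most $(e/\varepsilon)^v$ elements.
\end{definition}

By \cite{haussler}, indicators of VC dimension $v\ge1$ have covering dimension at most $Cv$.

A Gaussian vector satisfies (LS) whenever $\Cov X\le\operatorname{diag}(\lambda_i)$. Diagonal dominance allows $\lambda_i=\sigma_i^2\sum_j|r_{ij}|$, so that $\Delta=\Delta_n$ and $K=0$. Up to a universal factor, the same weights work for any linear image of independent uniform variables. Other examples are uniformly log-concave laws conditioned on arbitrary convex sets and, with $K>0$, double-well spin systems that satisfy (LS). We refer to \cite{bgl} for standard facts on (P) and (LS).

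\section{Properties of Log-concave Densities}

In this section $c$ and $C$ are positive universal constants. Let $p$ be a positive $C^1$ log-concave density on $\R$, with variance $\sigma^2$ and distribution function $F_p$. Put
$$u=u_p=2\min(F_p,1-F_p).$$
Under $p$, the variable $u$ is uniform on $(0,1)$. The following two properties are proved in the appendix.

\begin{lemma}\label{plane}
Let $(\xi,\eta)$ have a positive continuous log-concave density on $\R^2$, with correlation in $[-\frac12,\frac12]$, and let $\xi$ have density $p$. Then for all $z$,
$$\Var(\eta\mid\xi=z)\ge c\,\frac{u(z)}{\log(e/u(z))}\Var\eta .$$
\end{lemma}

Let $q$ be a positive continuous density with finite variance, and let $T$ be the increasing map that sends $p$ to $q$. With $\Lambda(t)=t-1-\log t$, define
$$s(p,q)=\int\Lambda(T')\sqrt u\;p,\qquad\delta(p,q)^2=s(p,q)+\frac{W_2(p,q)^2}{\sigma^2}.$$

\begin{lemma}\label{line}
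We have $\|q-p\|_{TV}\le C\delta(p,q)$. Moreover, for each $x>0$ there is a probability measure $m_{p,x}$, depending measurably on $(p,x)$ and not on $q$, such that for all Borel $f$ with $|f|\le1$,
$$|q(f)-p(f)|\le C\Big(\frac{\delta(p,q)^2}{x}+x^{5/4}+x\,m_{p,x}(|f|)^{1/4}\Big).$$
\end{lemma}

\section{Main Theorem}

We begin with two probability measures $\alpha\propto e^{-U}$ and $\beta\propto e^{-U+g}$ on $\R^n$. Here $U$ is smooth with bounded Hessian, $\nabla^2U\ge I$, and $g$ is smooth and Lipschitz.

A \emph{box} is a product $Q=\prod Q_i$ in which each factor is $\R$, a closed half-line or a point. A coordinate is \emph{free} if its factor is not a point. Let $\alpha_Q$ and $\beta_Q$ be the probability measures on $Q$ whose densities in the free coordinates are proportional to $e^{-U}$ and $e^{-U+g}$. Write $\sigma_i(Q)^2$ for the variance of $x_i$ under $\alpha_Q$. By \cite{bl}, the marginals of $\alpha_Q$ are log-concave and its covariance matrix is at most $I$.

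For boxes $Q$ and $Q'=Q+a$, define
$$\Psi(Q,Q')=\mathcal H(\beta_{Q'})-\mathcal H(\alpha_Q)-\langle a,\alpha_Q(\nabla U)\rangle,\qquad\mathcal H(\rho)=\int(U+\log\rho)\,d\rho,$$
where $\log\rho$ refers to the density in the free coordinates. If $Q_i=\R$ then $\alpha_Q(\partial_iU)=0$, so the choice of $a_i$ does not matter. Note that $\Psi(\R^n,\R^n)=D(\beta\|\alpha)$.

Let $j$ be free, let $p,q$ be the $j$th marginals of $\alpha_Q,\beta_{Q'}$, and let $T$ be the increasing map from $p$ to $q$. To \emph{pin} $j$ means to draw $z\sim p$ and replace $Q_j,Q_j'$ by $\{z\},\{T(z)\}$.

When $Q_j=\R$ we may instead \emph{probe} $j$. Draw $z\sim p$ and an independent $\ell\in(0,1)$ with $\Po(\ell\le t)=\sqrt t$. If $u(z)\ge\ell$, pin $j$ at $z$. Otherwise \emph{cut}: replace $Q_j$ by the closure of the component of $\{u<\ell\}$ containing $z$, replace $Q'_j$ by its image under $T$, and forget $z$.

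Both operations give boxes $\hat Q,\hat Q'$ that are translates of each other. They satisfy
\begin{equation}\label{mart}
\E\alpha_{\hat Q}=\alpha_Q,\qquad\E\beta_{\hat Q'}=\beta_{Q'},
\end{equation}
and for a probe this also holds conditionally on $\ell$.

\begin{lemma}\label{psi}
A probe of $j$ gives $\E\Psi(\hat Q,\hat Q')=\Psi(Q,Q')-s(p,q)$. Pinning all the free coordinates in turn gives a coupling $(X,X')$ of $\alpha_Q$ and $\beta_{Q'}$ with $\E|X-X'|^2\le2\Psi(Q,Q')$. In particular $\Psi\ge0$.
\end{lemma}

\begin{proof}
For a probe, fix $\ell$ and put $J=\{u\ge\ell\}$. For a pin, put $J=Q_j$. By \eqref{mart}, the integrals of $U$ and the terms $a_i\alpha_Q(\partial_iU)$ with $i\ne j$ are unchanged in mean.

A cut divides both densities by the same number. A pin at $z$ divides them by $p(z)$ and by $q(T(z))=p(z)/T'(z)$ respectively. Hence the difference of the two $\mathcal H$ terms increases in mean by $\int_J\log T'\,p$. All entropies here are finite, since the densities are bounded and have finite variance.

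Let $w(z)=T(z)-z$ on $J$, extended continuously by constants outside $J$. The new value of $a_j$ is $w(z)$. Since $-p'(z)/p(z)$ is the conditional mean of $\partial_jU$ given $x_j=z$, the new $j$th linear term has mean
$$-\int_{Q_j}wp'=a_j\alpha_Q(\partial_jU)+\int_J(T'-1)p .$$
The first term on the right is the boundary term at the finite endpoint of $Q_j$, if there is one. The integration by parts is valid because $w,p'/p\in L^2(p)$ and $w'\ge-1$, and $wp$ tends to zero along a sequence at each infinite end.

Thus $\Psi$ decreases in mean by $\int_J\Lambda(T')p\ge0$. Averaging over $\ell$ proves the first claim. When no coordinate is free,
$$\Psi(\{x\},\{x'\})=U(x')-U(x)-\langle\nabla U(x),x'-x\rangle\ge\tfrac12|x-x'|^2 .$$
The second claim follows by induction on the number of free coordinates.
\end{proof}

Next we bound the total effect of one probe on the variances. Suppose $Q_i=Q_j=\R$. We say that $i$ is \emph{close} to $j$ if the correlation of $x_i$ and $x_j$ under $\alpha_Q$ exceeds $\frac12$ in absolute value. This includes $i=j$. With $\hat Q$ obtained by probing $j$, put
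$$I_{ij}=1\ \text{ if $i$ is close to $j$},\qquad I_{ij}=\E\Big(\frac{\sigma_i(Q)}{\sigma_i(\hat Q)}\Big)^{5/2}-1\ \text{ otherwise}.$$

\begin{lemma}\label{infl}
We have $I_{ij}\ge0$ and $\sum_{i:\,Q_i=\R}\sigma_i(Q)^2I_{ij}\le C_0$, where $C_0$ is universal.
\end{lemma}

\begin{proof}
The covariance $A$ of $\alpha_Q$ satisfies $A^2\le A$, so $\sum_iA_{ij}^2\le A_{jj}$. The close indices therefore contribute at most $4$.

Let $\alpha^z$ be $\alpha_Q$ conditioned on $x_j=z$, and let $z_*$ be the mode of $p$. Then $\alpha^{z_*}(\partial_jU)=0$. Apply Lemma \ref{psi} with $\beta=\alpha$ to the sections of $Q$ at $z_*$ and $z$. Together with \eqref{conc} in the appendix, it gives
$$W_2(\alpha^{z_*},\alpha^z)^2\le2\log\frac{p(z_*)}{p(z)}\le2\log\frac2{u(z)}.$$
Put $\zeta=\max(u(z),\ell)$, so that $\Po(\zeta\le t)=t^{3/2}$. Both $\alpha_Q$ and $\alpha_{\hat Q}$ are mixtures of sections. For the former, $u$ is uniform on $(0,1)$. For the latter, $u$ equals $\zeta$ or is uniform on $(0,\zeta)$. Convexity of $W_2^2$ and the triangle inequality give $W_2(\alpha_Q,\alpha_{\hat Q})^2\le C\log(e/\zeta)$.

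Let $t_i=\sigma_i(\hat Q)/\sigma_i(Q)$ and
$$h_i=\sigma_i(Q)^2(1-t_i)^2+\big(\alpha_{\hat Q}(x_i)-\alpha_Q(x_i)\big)^2.$$
Any coupling of $\alpha_Q$ and $\alpha_{\hat Q}$ costs at least $h_i$ in coordinate $i$. Using also the law of total variance, we get
$$\sum_ih_i\le C\log(e/\zeta),\qquad\E h_i=2\sigma_i(Q)^2\,\E(1-t_i).$$
In particular $\E t_i\le1$, and $I_{ij}\ge0$ by Jensen's inequality.

If $i$ is not close to $j$, Lemma \ref{plane} gives $t_i^2\ge c\zeta/\log(e/\zeta)$. For a cut, this uses that the variance of a mixture is at least the mean of the variances. Finally, for all $t>0$,
$$t^{-5/2}-1\le\tfrac52(1-t)+C(1-t)^2\max(1,t^{-5/2}).$$
Hence the indices that are not close contribute at most $C\,\E\big[\zeta^{-5/4}\log^{9/4}(e/\zeta)\big]$. This is finite because $5/4<3/2$.
\end{proof}

We now return to $\mu$. In the rest of the paper we assume:
\begin{equation}\tag{A}\label{A}
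\text{$\mu$ is $K$-semi-log-concave, and either (LS) holds, or $K=0$ and (P) holds.}
\end{equation}
From here on, $c$ and $C$ may depend on $K$ and on nothing else.

Let $b=\max(2K,b_0)$, where the universal constant $b_0>0$ is fixed in the next proof. Multiply $X_i$ by $\sqrt{b/\lambda_i}$, and add an independent $N(0,\epsilon^2I)$ vector with $0<\epsilon^2\le\min(b,1)$. We call the resulting law \emph{normalized}. We keep the letters $\mu$ and $\sigma_i$ for this law and its standard deviations, and leave the numbers $d_i$ unchanged.

A normalized law satisfies the same functional inequality with all weights equal to $2b$, and $\sigma_i^{-2}\le Cd_i$. It has a smooth density $e^{-V}$ with $-I\le\nabla^2V\le\epsilon^{-2}I$. The upper bound holds for every Gaussian convolution. The lower bound follows from Pr\'ekopa's theorem: before the convolution, $e^{-|y|^2/4}\mu(dy)$ is log-concave, and $|x|^2/2+|x-y|^2/(2\epsilon^2)-|y|^2/4$ is jointly convex.

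For normalized $\mu$, put $\cE(\nu)=D(\nu\|\mu)+W_2(\nu,\mu)^2$. Under (LS), the Otto--Villani theorem \cite{ov} gives $W_2(\nu,\mu)^2\le4bD(\nu\|\mu)$, and so
\begin{equation}\label{T2}
\cE(\nu)\le CD(\nu\|\mu).
\end{equation}
Call $\nu$ \emph{regular} if $\log(d\nu/d\mu)$ is smooth, bounded and Lipschitz. Every $\nu$ with $\cE(\nu)<\infty$ is a total variation limit of regular measures along which $\cE$ converges to $\cE(\nu)$. To see this, truncate the density above and below, and then approximate its logarithm boundedly by smooth compactly supported functions. Entropies and second moments converge by dominated convergence.

\medskip\noindent\textbf{The coupling.}
Let $\mu$ be normalized and $\nu$ regular. Draw $(Y,Y')$ from an optimal coupling of $\mu*N(0,I/2)$ and $\nu*N(0,I/2)$. Let $\mu^y\propto e^{-|x-y|^2}\mu(dx)$ and $\nu^y\propto e^{-|x-y|^2}\nu(dx)$ be the posterior laws. The pair $\alpha=\mu^Y$, $\beta=\nu^{Y'}$ has the form considered above.

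Start from $Q=Q'=\R^n$ with every index \emph{active}. Active indices will always have $Q_i=Q_i'=\R$. At the start of a round, form the matrix $\sigma_i(Q)^2I_{ij}/(2C_0)$ on the active indices. By Lemma \ref{infl}, we can add a positive constant to the entries of each column so that the column sums to one. Let $\rho$ be the unique probability vector fixed by the resulting matrix. Then
\begin{equation}\label{perron}
\sum_jI_{ij}\rho_j\le\kappa_i:=\frac{2C_0\rho_i}{\sigma_i(Q)^2}.
\end{equation}
Choose one of the following actions at random, with probability proportional to its weight.
\begin{itemize}
\item With weight $2\kappa_i$: retire the active index $i$, and leave the boxes unchanged.
\item With weight $\rho_j$: retire all active indices close to the active index $j$, and then probe $j$.
\end{itemize}
After at most $n$ rounds no index is active. We then pin all the free coordinates and obtain $(X,X')$.

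By \eqref{mart}, given the history before a round, $X$ and $X'$ have laws $\alpha_Q$ and $\beta_{Q'}$. This stays true if we also condition on the action and on the variable $\ell$ of that round. In particular $X\sim\mu$ and $X'\sim\nu$.

Let $\gamma_i$ and $\pi_i$ be the conditional probabilities that the active index $i$ is retired, and that it is probed, in the current round. If $N$ is the total weight, \eqref{perron} gives
\begin{equation}\label{rates}
\frac{2\kappa_i}N\le\gamma_i\le\frac{3\kappa_i}N,\qquad\text{hence}\qquad\gamma_i\,\sigma_i(Q)^2\le6C_0\pi_i .
\end{equation}

Finally, let $p_i,q_i$ be the $i$th marginals of $\alpha_Q,\beta_{Q'}$ at the start of the round in which $i$ retires. Let $\hs_i^2$ be the variance of $p_i$, and put $\delta_i=\delta(p_i,q_i)$. Then $\E p_i=\mu_i$ and $\E q_i=\nu_i$. The evolution of $Y$, $Q$ and the active set does not involve $\nu$, so \emph{the law of $p_i$ does not depend on $\nu$}.

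\begin{lemma}\label{coupling}
For normalized $\mu$ and regular $\nu$,
$$\E\hs_i^{-5/2}\le C\sigma_i^{-5/2}\le Cd_i^{5/4},\qquad\sum_i\E\,\hs_i^2\delta_i^2\le C\cE(\nu).$$
Consequently, by the Cauchy--Schwarz inequality,
\begin{equation}\label{sumdelta}
\sum_i\frac{(\E\delta_i)^2}{d_i}\le C\cE(\nu).
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$, and let $M(y)$ and $e^{2h(y)}$ be the mean and variance of $x_i$ under $\mu^y$. We have $\nabla_y\mu^y(f)=2\Cov_{\mu^y}(f,x)$. This has norm at most $2(\Var_{\mu^y}f)^{1/2}$, since the covariance of $\mu^y$ is at most $I$. Thus $|\nabla M|\le2e^h$. The fourth moment bound for log-concave variables likewise shows that $h$ is $C_1$-Lipschitz, with $C_1$ universal. Since $Y$ has Poincar\'e constant at most $2b+\frac12$,
$$\sigma_i^2=\E e^{2h(Y)}+\Var M(Y)\le C\,\E e^{2h(Y)}.$$

We claim that $\E\exp(\pm3(h(Y)-\E h(Y)))\le C$. Write $Y=X+G$ with $G\sim N(0,I/2)$. Gaussian concentration reduces the claim to the same bound for the $C_1$-Lipschitz function $x\mapsto\E h(x+G)$ under $\mu$. Under (LS), that bound is Herbst's inequality. Otherwise $b=b_0$, and (P) gives $\mu(e^{g-\mu(g)})\le3$ whenever $g$ is $(2b_0)^{-1/2}$-Lipschitz \cite[Lemma 2.2]{bg}. So the choice $b_0=1/(18C_1^2)$ proves the claim. It follows that
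$$\E e^{-5h(Y)/2}\le Ce^{-5\E h(Y)/2}\le C\sigma_i^{-5/2}.$$

Consider the process that equals $2\sigma_i(Q)^{-5/2}$ while $i$ is active and $\hs_i^{-5/2}$ afterwards. While $i$ is active, its expected increment in one round is
$$\sigma_i(Q)^{-5/2}\Big(-\gamma_i+\frac2N\sum_{j\text{ not close to }i}I_{ij}\rho_j\Big)\le0,$$
by \eqref{perron} and \eqref{rates}. The process starts at $2e^{-5h(Y)/2}$, so the first assertion follows.

For the second, the variational formula for relative entropy gives
$$D(\nu^{y'}\|\mu^y)\le2D(\nu^{y'}\|\mu^{y'})+\log\mu^{y'}\Big(\frac{d\mu^{y'}}{d\mu^y}\Big).$$
The last term is a second difference, with step $2(y'-y)$, of the logarithmic Laplace transform of $\mu^y$. That transform has Hessian at most $I$, so the term is at most $4|y-y'|^2$. By the chain rule for entropy and the contraction of $W_2$ under convolution, $\E D(\beta\|\alpha)\le4\cE(\nu)$.

In each round, let $s_i$ be the value of $s$ for the current $i$th marginals. By \eqref{rates} and Lemma \ref{psi},
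$$\sum_i\E\,\hs_i^2s(p_i,q_i)=\E\sum_{\text{rounds}}\ \sum_{i\text{ active}}\gamma_i\sigma_i(Q)^2s_i\le6C_0\,\E\sum_{\text{rounds}}\ \sum_{i\text{ active}}\pi_is_i\le6C_0\,\E D(\beta\|\alpha).$$
Given the history up to the action that retires $i$, the pair $(X_i,X_i')$ is a coupling of $p_i$ and $q_i$. Lemma \ref{psi} therefore also gives
$$\sum_i\E W_2(p_i,q_i)^2\le\E|X-X'|^2\le2\,\E D(\beta\|\alpha).$$
Adding the last two displays completes the proof.
\end{proof}

We can now prove the main inequality, for the original law $\mu$.

\begin{theorem}\label{main}
Under \eqref{A}, every probability measure $\nu$ on $\R^n$ satisfies
$$\sum_{i=1}^n\frac{\|\nu_i-\mu_i\|_{TV}^2}{d_i}\le C\big(D(\nu\|\mu)+W_\lambda(\nu,\mu)^2\big),$$
where $C$ depends only on $K$. If (LS) holds, the term $W_\lambda(\nu,\mu)^2$ can be omitted.
\end{theorem}

\begin{proof}
For normalized $\mu$ and regular $\nu$, Lemma \ref{line} gives
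$$\|\nu_i-\mu_i\|_{TV}\le\E\|q_i-p_i\|_{TV}\le C\,\E\delta_i.$$
By \eqref{sumdelta}, the sum in the theorem is at most $C\cE(\nu)$. This extends to all $\nu$ by approximation. Under (LS), we then apply \eqref{T2}.

For general $\mu$, apply the same rescaling and convolution to both measures. The rescaling turns $W_\lambda^2$ into $W_2^2/b$, and the convolution increases neither $D$ nor $W_2$. Let $\epsilon\to0$, using the lower semicontinuity of total variation under weak convergence.
\end{proof}

\begin{corol}\label{hoeff}
Let $f$ be a bounded Borel function on $\Omega$, and put $B^2=\sum_id_i\|f_i\|_\infty^2$.
\begin{enumerate}
\item[(i)] If $\mu$ is $K$-semi-log-concave and satisfies (LS), then
$$\Po(|Z(f)|>tB)\le2e^{-ct^2},\qquad t>0.$$
\item[(ii)] Suppose that $\mu$ is log-concave and satisfies (P). Let $\omega(L)$ be the supremum of $\|g-\mu(g)\|_{L^{2L}(\mu)}$ over all $g$ that are $1$-Lipschitz for $|\cdot|_\lambda$. Then
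$$\Po\big(|Z(f)|>CB(\sqrt L+\omega(L))\big)\le2e^{-L},\qquad L\ge1.$$
\end{enumerate}
\end{corol}

\begin{proof}
Suppose that the event $\{Z(f)>tB\}$ has probability at least $e^{-L}$, and let $\nu$ be $\mu$ conditioned on it. Then $D(\nu\|\mu)\le L$ and
$$tB\le\sum_i\|f_i\|_\infty\|\nu_i-\mu_i\|_{TV}\le B\Big(\sum_i\frac{\|\nu_i-\mu_i\|^2_{TV}}{d_i}\Big)^{1/2}.$$
Theorem \ref{main}, applied for $f$ and $-f$, gives (i). It gives (ii) once we show that $W_\lambda(\nu,\mu)^2\le C(1+\omega(L)^2)$.

We use a median argument for infimum convolutions, as in \cite{grs}. For bounded Lipschitz $\varphi$, let $\mathcal Q\varphi(x)=\inf_y\{\varphi(y)+|x-y|_\lambda^2\}$. Kantorovich duality gives
$$\tfrac12W_\lambda(\nu,\mu)^2=\sup_\varphi\{\nu(\mathcal Q\mathcal Q\varphi)-\mu(\varphi)\}.$$
Let $a$ be a $\mu$-median of $\mathcal Q\varphi$, and let $\mu'$ be $\mu$ conditioned on $\{\mathcal Q\varphi\ge a\}$. The comparison $W_\lambda(\mu',\mu)\le2\|\mu'-\mu\|_{\dot H^{-1}(\mu)}$ of \cite{peyre}, together with (P), gives
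$$a-\mu(\varphi)\le W_\lambda(\mu',\mu)^2\le4\Var_\mu(d\mu'/d\mu)\le4.$$
Also $\mathcal Q\mathcal Q\varphi\le a+g^2$, where $g$ is the distance to $\{\mathcal Q\varphi\le a\}$. Since $g$ vanishes with probability at least $\frac12$, we have $\|g\|_{L^{2L}(\mu)}\le3\omega(L)$. H\"older's inequality now gives $\nu(g^2)\le9e\,\omega(L)^2$, as required.
\end{proof}

For log-concave laws with a density, two recent preprints reduce our hypotheses to conditions on linear functions. We do not use them in any proof. By \cite{bkl}, (P) holds with weights $C\lambda_i$ whenever $\Cov X\le\operatorname{diag}(\lambda_i)$. By \cite{oai}, (LS) holds with weights $C\lambda_i$ whenever $\E e^{\langle a,X-\E X\rangle}\le e^{\sum\lambda_ia_i^2/2}$ for all $a$. Combined with the latter, part (i) shows that in this class Gaussian tails for linear sums imply Gaussian tails for sums of bounded measurable functions.

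\section{Upper Bound for Empirical Processes over VC Families}

Chaining needs two more estimates. The first improves Corollary \ref{hoeff} for functions that are small in mean. The second controls what remains at the end of the chain, where symmetrization is not available. In both lemmas $\mu$ is normalized and $\nu$ is regular.

\begin{lemma}\label{local}
For each $\theta>0$ there is a probability measure $m_\theta$ on $\Omega$, independent of $\nu$, such that for all $S\subset\{1,\dots,n\}$ and all Borel $f$ with $|f|\le1$,
$$\sum_{i\in S}|\nu_i(f_i)-\mu_i(f_i)|\le C\Big(\frac{\cE(\nu)}\theta+\sum_{i\in S}(\theta d_i)^{5/4}+\theta\Delta\,m_\theta(|f|)^{1/4}\Big).$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{line} to $p_i,q_i$ with $x_i=\theta/\hs_i^2$, take expectations and sum over $S$. Lemma \ref{coupling} bounds the first two terms. For the third, consider the measure on $\Omega$ that equals $\E[\hs_i^{-2}m_{p_i,x_i}]$ on $\{i\}\times\R$. It does not depend on $\nu$, and its mass is at most $C\Delta$. Let $m_\theta$ be its normalization, and apply Jensen's inequality to the fourth root.
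\end{proof}

For nonempty $S\subset\{1,\dots,n\}$ and $H\ge1$, let $m^{S,H}$ be the law of $(i,y)$, where $i$ is uniform in $S$ and $y$ is uniform in $[\E X_i-H\sigma_i,\E X_i+H\sigma_i]$.

\begin{lemma}\label{small}
Let $F$ be countable with covering dimension at most $v$, and let $\varepsilon\in(0,1]$. Let $\mathcal G$ consist of the functions $g=|f-f'|$ with $f,f'\in F$ and $m^{S,H}(g)\le\varepsilon$. Then for every $\theta>0$,
$$\E\sup_{g\in\mathcal G}\sum_{i\in S}g_i(X_i')\le C\sum_{i\in S}\Big(\E\delta_i+\frac1H+(\theta d_i)^{5/4}+H^3\varepsilon\Big)+\frac{Cv\log(e/\varepsilon)}\theta .$$
\end{lemma}

\begin{proof}
We extract from $X'$ a nearly unbiased subsample that is dominated by a Poisson process.

Write $\gamma_{t,i}$ and $\pi_{t,i}$ for the probabilities in \eqref{rates} in round $t$, with $\gamma_{t,i}=0$ after $i$ has retired. For active $i\in S$, let $p,q$ be the current $i$th marginals. Put $\chi_{t,i}(y)=\min(1,p(y)/q(y))$ if
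\begin{equation}\label{good}
\sum_{t'\le t}\gamma_{t',i}\le H,\qquad\sigma_i(Q)\ge\frac{\sigma_i}H,\qquad|y-\E X_i|\le H\sigma_i,\qquad\sigma_i(Q)^2\sqrt{u_q(y)}\ge12C_0\theta,
\end{equation}
and $\chi_{t,i}(y)=0$ otherwise. If round $t$ probes $i$ and pins $X_i'$ at $y$, we \emph{record} the point $(i,y)$ with probability
$$\frac{\theta\gamma_{t,i}\chi_{t,i}(y)}{\pi_{t,i}\sqrt{u_q(y)}}.$$
By \eqref{rates} and \eqref{good}, this is at most $\frac12$.

Given the history, the action and $\ell$ are independent of $X'$, and a probe of $i$ pins it exactly when $u_q(X_i')\ge\ell$. Hence, given the history and $X'$, the point $(i,X_i')$ is recorded in round $t$ with probability $\theta\gamma_{t,i}\chi_{t,i}(X_i')$, while $i$ retires with probability $\gamma_{t,i}$. Let $\Xi$ be the counting measure of the recorded points, and let $\chi_i$ be $\chi_{t,i}$ in the round in which $i$ retires. For any $g\in\mathcal G$ chosen measurably as a function of $X'$, we obtain
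\begin{equation}\label{ht}
\frac1\theta\E\,\Xi(g)=\sum_{i\in S}\E\,\chi_i(X_i')g_i(X_i')\ge\E\sum_{i\in S}g_i(X_i')-\sum_{i\in S}\E\,q_i(1-\chi_i).
\end{equation}

The function $(1-\chi_i)q_i$ is at most $(q_i-p_i)_+$, plus $\min(p_i,q_i)$ on the set where \eqref{good} fails. The first condition fails with probability at most $1/H$, since $\E\sum_t\gamma_{t,i}=1$. The second fails with probability at most $CH^{-5/2}$, by Lemma \ref{coupling}. The third costs at most $H^{-2}$, since $\E p_i=\mu_i$. The fourth costs at most $\E\min(1,(12C_0\theta/\hs_i^2)^2)\le C(\theta d_i)^{5/4}$. Thus
\begin{equation}\label{loss}
\E\,q_i(1-\chi_i)\le C\big(\E\delta_i+H^{-1}+(\theta d_i)^{5/4}\big).
\end{equation}

Given the history, the point recorded in round $t$ has a sub-probability law $\eta_t$ of mass $|\eta_t|\le\frac12$. Its density on $\{i\}\times\R$ is $\theta\gamma_{t,i}\chi_{t,i}q$. Since $p\le1/\sigma_i(Q)$, the first three conditions in \eqref{good} give
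$$2\sum_t\eta_t\le\eta:=4\theta H^3|S|\,m^{S,H}.$$
A Poisson process of intensity $2\eta_t$ is nonempty with probability $1-e^{-2|\eta_t|}\ge|\eta_t|$. It can therefore be coupled so as to contain the point recorded in round $t$.

Let $\Xi_t$ count the points recorded up to round $t$. Given the history, let $\Pi_t$ be a fresh Poisson process of intensity $\eta-2\sum_{t'\le t}\eta_{t'}$. Since $\eta_t$ is known before round $t$ and all $g$ are nonnegative, the coupling just described shows that $\E\sup_g(\Xi_t+\Pi_t)(g)$ is nonincreasing in $t$. Therefore $\E\sup_g\Xi(g)\le\E\sup_g\Pi_0(g)$.

The family $\mathcal G$ is $[0,1]$-valued, and its $L^2$ covering numbers at radius $r$ are at most $(C/r)^{4v}$ under every probability measure. For such a family and $k$ i.i.d.\ points $\xi_l$ with $\sup_g\E g(\xi_1)^2\le\varepsilon$, the maximal inequality of \cite[Proposition 2.1]{gg} states that
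$$\E\sup_g\Big|\sum_{l\le k}\big(g(\xi_l)-\E g(\xi_l)\big)\Big|\le C\Big(\sqrt{k\varepsilon v\log(e/\varepsilon)}+v\log(e/\varepsilon)\Big).$$
Conditioning on the number of points of $\Pi_0$, we get
$$\E\sup_g\Pi_0(g)\le C\big(\theta H^3|S|\varepsilon+v\log(e/\varepsilon)\big).$$
Combine this with \eqref{ht} and \eqref{loss}, taking for $g$ an approximate maximizer.
\end{proof}

\begin{theorem}\label{vc}
Suppose that $\mu$ is $K$-semi-log-concave and satisfies (LS). Let $F$ be a countable family of Borel functions $\Omega\to[0,1]$ with covering dimension at most $v$. Then for all $L\ge1$,
$$\Po\Big(\sup_{f\in F}|\Pn(f)-\E\Pn(f)|>C\,\frac{\sqrt{\Delta(v+L)}}n\Big)\le e^{-L},$$
where $C$ depends only on $K$. In particular, the expected supremum is at most $C\sqrt{v\Delta}/n$.
\end{theorem}

\begin{proof}
First let $\mu$ be normalized. Suppose that a bounded Borel function $R$ satisfies $\nu(R)\le a\,\cE(\nu)+a'$ for all regular $\nu$, with $a\ge0$. Then
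\begin{equation}\label{cond}
\mu(R>CaL'+a')\le e^{-L'}\qquad\text{for all }L'>0.
\end{equation}
Otherwise, conditioning $\mu$ on this event would contradict \eqref{T2}, after approximation by regular measures.

Put $\theta=\sqrt{(v+L)/\Delta}$, so that $\theta\Delta=(v+L)/\theta=\sqrt{\Delta(v+L)}$. We must bound $\sup_F|Z(f)|$ by $C\theta\Delta$. For $k\ge1$, let
$$\theta_k=2^k\theta,\qquad\varepsilon_k=2^{-21k},\qquad S_k=\{i:\theta d_i\le2^{-5k}\},\qquad B_k=S_k\setminus S_{k+1}.$$
The sets $S_k$ are eventually empty. Choose an $\varepsilon_k$-net of $F$, as in Definition \ref{cov}, for the average of the measures $m_{\theta_k}$, $m_{\theta_{k+1}}$ and $m^{B_k,2^{5k}}$. The last measure is omitted if $B_k$ is empty. Let $f^k$ be a nearest point to $f$ in this net, and put $f^0=0$. With indicators acting on the index $i$,
\begin{equation}\label{chain}
f=f1_{S_1^c}+\sum_{k\ge1}(f^k-f^{k-1})1_{S_k}+\sum_{k\ge1}(f-f^k)1_{B_k}.
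\end{equation}
The first term contributes at most $|S_1^c|\le32\,\theta\Delta$ to $|Z(f)|$.

At level $k$ there are at most $(e/\varepsilon_k)^{2v}\le e^{32kv}$ links $g=(f^k-f^{k-1})1_{S_k}$. Each satisfies $m_{\theta_k}(|g|)\le C\varepsilon_k$. Apply Lemma \ref{local} and \eqref{cond} to $\pm Z(g)$, with $L'=33k(v+L)$. Outside an event of probability at most $\sum_k2e^{-33kL}\le e^{-L}/2$, the links of every level $k$ satisfy
$$|Z(g)|\le C\Big(\frac{k(v+L)}{2^k\theta}+\sum_{i\in S_k}(\theta_kd_i)^{5/4}+2^{-4k}\theta\Delta\Big).$$
These bounds sum to at most $C\theta\Delta$, because
$$\sum_k\sum_{i\in S_k}(\theta_kd_i)^{5/4}=\sum_i\theta d_i\sum_{k:\,2^{5k}\theta d_i\le1}(2^{5k}\theta d_i)^{1/4}\le C\theta\Delta.$$

The last sum in \eqref{chain} contributes at most $R(X)+\mu(R)$, where
$$R(x)=\sum_{k\ge1}\ \sup_{f\in F}\ \sum_{i\in B_k}|f_i-f_i^k|(x_i).$$
Apply Lemma \ref{small} with $(B_k,\theta_k,2^{5k},3\varepsilon_k)$ in place of $(S,\theta,H,\varepsilon)$. For $i\in B_k$ we have $2^{-5k-5}<\theta d_i\le2^{-5k}$. Hence each of $2^{-5k}$, $(\theta_kd_i)^{5/4}$ and $2^{15k}\varepsilon_k$ is at most $C\theta d_i$. The coupling is the same for all $k$, and the sets $B_k$ are disjoint. By \eqref{sumdelta},
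$$\nu(R)\le C\Big(\sum_i\E\delta_i+\theta\Delta+\frac v\theta\sum_kk2^{-k}\Big)\le C\big(\sqrt{\Delta\,\cE(\nu)}+\theta\Delta\big)\le C\Big(\frac{\cE(\nu)}\theta+\theta\Delta\Big).$$
Taking $\nu=\mu$ gives $\mu(R)\le C\theta\Delta$. By \eqref{cond}, $R(X)\le C\theta\Delta$ outside an event of probability at most $e^{-L}/2$. This proves the theorem for normalized $\mu$.

Rescaling the coordinates does not change the covering dimension, so it remains to remove the convolution. Each $X_i$ has a density, since a nondegenerate log-concave law on $\R$ has one. Let $G$ be an independent standard Gaussian vector. As $\epsilon\to0$, the variable $X_i+\epsilon G_i$ converges to $X_i$ almost surely, and its law converges in total variation. By Lusin's theorem, $f_i(X_i+\epsilon G_i)\to f_i(X_i)$ in $L^1$. The bound thus passes to the limit for finite subfamilies of $F$, and then to $F$ by monotone convergence.
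\end{proof}

\begin{corol}
Suppose that $\mu$ is $K$-semi-log-concave and satisfies (LS). Let $h_1,\dots,h_n$ be arbitrary real Borel functions, and let $\widehat{F_n}$ be the empirical distribution function of $h_1(X_1),\dots,h_n(X_n)$. Then
$$\Po\Big(\sup_x|\widehat{F_n}(x)-\E\widehat{F_n}(x)|>t\Big)\le C\exp\Big(-\frac{c\,n^2t^2}\Delta\Big),\qquad t>0.$$
For every Gaussian vector with nonzero variances, this holds with $\Delta=\Delta_n$ and universal constants.
\end{corol}

\begin{proof}
The sets $\{(i,y):h_i(y)\le x\}$, for rational $x$, are nested. Their VC dimension is therefore at most one, and Theorem \ref{vc} applies.
\end{proof}

\begin{remark}\label{sharp}
Three examples show the limits of these results. In the last two, $G_0,G_1,\dots,G_n$ are independent standard Gaussian variables.

(a) \emph{The order of the bound is attained.} Repeat each of $N$ independent Gaussian variables $n/N$ times. Then $\Delta_n=n^2/N$, and Theorem \ref{vc} reduces to \eqref{iid} for a sample of size $N$.

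(b) \emph{Semi-log-concavity cannot be dropped.} Let $\varepsilon=n^{-1/3}$ and $G=(G_1,\dots,G_n)$. Let $\Phi(G)$ be the nearest point of the unit ball to the vector with coordinates $\frac12(\varepsilon-|G_i|)_+$, and put $X=G+\tanh(G_0)\Phi(G)$. This is a $3$-Lipschitz image of a standard Gaussian vector, and $\sigma_i\to1$. So (LS) holds with $\Delta=O(n)$. With probability tending to one, the projection onto the ball has no effect. On that event, $X_i\le0$ exactly when
$$G_i\le-\frac{\varepsilon\tanh G_0}{2+|\tanh G_0|}.$$
The proportion of nonpositive coordinates therefore fluctuates on the scale $n^{-1/3}$.

(c) \emph{The supremum norms in Corollary \ref{hoeff} cannot be replaced by standard deviations, as they are in Bernstein's inequality.} Let $X_i=U_i+G_0/\sqrt n$, where the $U_i$ are uniform on $[-1,1]$ and all the variables are independent. This law is log-concave and satisfies (LS) with bounded $d_i$. Take $f_i=1_{(1,\infty)}$. Then $\sum_i\Var f_i(X_i)=O(\sqrt n)$, whereas $\E[\sum_if_i(X_i)\mid G_0]=\min(n,\frac12\sqrt n\,(G_0)_+)$ has variance of order $n$.
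\end{remark}

\appendix
\section{Appendix}

We use the following standard facts; see \cite{lv}.
\begin{itemize}
\item A log-concave density on $\R$ with variance $\sigma^2$ has maximum $M\in[c/\sigma,1/\sigma]$ and fourth central moment at most $C\sigma^4$.
\item Such a density has mass at least $1/e$ on each side of its mean, and mass at most $e^{1-t}$ at distance more than $t\sigma$ from it.
\item A centered log-concave density on $\R^2$ with covariance between $I/2$ and $3I/2$ is at most $C$ everywhere, and at least $c$ on the disc of radius $c$ about the origin.
\end{itemize}
In addition, $p\circ F_p^{-1}$ is concave \cite{bobkov}. This implies
\begin{equation}\label{conc}
p\ge\frac{Mu}2,\qquad\qquad\frac{u(z')}{u(z)}\,p(z)\le p(z')\le2p(z),
\end{equation}
where the second statement holds whenever $z$ lies between the median and $z'$.

\begin{proof}[Proof of Lemma \ref{plane}]
Let $\xi$ and $\eta$ have mean zero and variance one, and let $h$ be their joint density. Fix $z$, and write $u=u(z)$ and $\tau^2=\Var(\eta\mid\xi=z)$. The conditional density is at most $C/p(z)$, so
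\begin{equation}\label{crude}
\tau\ge c\,p(z)\ge c\,u .
\end{equation}
This suffices if $u\ge\frac12$. Otherwise we may assume by symmetry that $\Po(\xi>z)=u/2<1/e$, so that $z>0$.

Define $z'$ by $\Po(\xi>z')=u/4$. Then $z'\le C\log(e/u)$. By \eqref{conc}, $p(z)/2\le p\le2p(z)$ on $[z,z']$, and hence $z'-z\ge u/(8p(z))$. Put $z_1=\min(z',2z)$ and $a=1-z/z_1\le\frac12$. For all $y$ and all $|t|\le c$, log-concavity gives
$$h\big(z,(1-a)y+at\big)\ge h(z_1,y)^{1-a}h(0,t)^a\ge c\,h(z_1,y).$$
Let $\eta_1$ have the conditional law of $\eta$ given $\xi=z_1$, and let $t=\pm c$ with an independent fair sign. The last display shows that the conditional law at $z$ dominates a universal multiple of the law of $(1-a)\eta_1+at$. Hence $\tau\ge ca$.

If $a=\frac12$, we are done. Otherwise $a=(z'-z)/z'$, so $\tau\ge cu/(p(z)\log(e/u))$. Multiplying this by the first inequality in \eqref{crude} proves the lemma.
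\end{proof}

\begin{proof}[Proof of Lemma \ref{line}]
Write $s=s(p,q)$ and $\delta=\delta(p,q)$. Suppose first that $\delta\le x\le\frac12$.

Let $J=\{u\ge x^{5/4}\}$. Put $w(z)=T(z)-z$ on $J$, and extend $w$ continuously by constants outside $J$. Let $S(z)=z+w(z)$, and let $\tilde q$ be the image of $p$ under $S$. Then $\|q-\tilde q\|_{TV}\le2x^{5/4}$ and
\begin{equation}\label{wprime}
|w'|\le C\big(\sqrt{\Lambda(T')}+\Lambda(T')\big)1_J .
\end{equation}
Since $s\le x^2$ and $u$ is uniform under $p$,
$$A:=\int|w'|u^{-1/8}p\le C\sqrt s\,\Big(\int u^{-3/4}p\Big)^{1/2}+Cs\,x^{-25/32}\le Cx .$$

Let $z_0$ be the median of $p$, and put $k(z)=M^{-1/8}p(z)^{-7/8}\ge1/M$. For $y$ between $z_0$ and $z$, \eqref{conc} gives $u(y)^{1/8}/p(y)\le Ck(z)$. Thus $|w(z)-w(z_0)|\le CAk(z)$.

The set $\{u\ge\frac12\}$ lies in $J$ and has mass $\frac12$, and $k\le C/M$ on it. It contains a point where $|w|\le\sqrt2\,W_2(p,q)\le\sqrt2\,x/M$. So $|w(z_0)|\le Cx/M$. Consequently, for a universal constant $C_2$,
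$$|w(z)|\le C_2\,x\,k(z)\quad\text{for all }z.$$
Since $p$ is unimodal and vanishes at infinity, we also have $\int k|p'|=16$.

The function $\Phi(z)=\int_z^{S(z)}f$ is bounded and locally Lipschitz, with $\Phi'=f(S)S'-f$ almost everywhere. Integration by parts gives
\begin{equation}\label{ibp}
\tilde q(f)-p(f)=-\int\Phi\,p'-\int f(S)\,w'\,p .
\end{equation}
The first integral is bounded in absolute value by
$$\int|p'(z)|\int_{|y-z|\le C_2xk(z)}|f(y)|\,dy\,dz=32\,C_2\,x\,m'(|f|).$$
This identity defines a probability measure $m'$ that depends only on $p$ and $x$. The second integral in \eqref{ibp} is bounded by $A$. Hence $\|\tilde q-p\|_{TV}\le Cx$, and so $\|q-p\|_{TV}\le Cx$. Taking $x=\delta$ proves the first assertion when $0<\delta\le\frac12$. It is trivial for the other values of $\delta$.

We now bound the second integral more carefully. For $0\le g\le1$, rearrangement gives $\int g\,u^{-1/2}p\le2\sqrt{p(g)}$. By \eqref{wprime} and the Cauchy--Schwarz inequality,
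$$\int|f(S)w'|\,p\le C\sqrt s\;\tilde q(|f|)^{1/4}+Cs\,x^{-5/8}\le Cx\,p(|f|)^{1/4}+Cx^{5/4},$$
where we used $\tilde q(|f|)\le p(|f|)+Cx$. With $m_{p,x}=(p+m')/2$, this proves the second assertion for $\delta\le x\le\frac12$.

If $\delta>x$, the second assertion follows from the first, since $\delta\le\delta^2/x$. If $x>\frac12$, it is trivial, and we take $m_{p,x}=p$.
\end{proof}

\end{document}
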